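\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\def\rr{\mathbb{R}}
\def\eps{\varepsilon}

\title{The optimal capture time for the lion and man problem\\ in a simple polygon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The discrete-time lion and man game is studied in an arbitrary simple polygon, with full information and steps of length at most $\eps$. The lion chooses his starting point first. It is proved that the optimal number of moves is $(\tau+o(1))/\eps^2$ as $\eps\to0$, where $\tau$ is the extinction time of a curve shortening flow of geodesically convex subsets of the polygon. The constant $\tau$ is at most the area divided by $\pi$, with equality exactly when the polygon is convex. The lion can come arbitrarily close to this constant by using finitely many centers, chosen independently of $\eps$. A matching strategy for the man is also given.
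\end{abstract}

\section{Introduction}

Pursuit-evasion games model many tasks in mobile robotics and surveillance (see the survey \cite{chung}). For each of them, one would like to know whether the pursuer can win, and how fast. If the players have the same speed, the first answer depends on how time is modeled. In continuous time a man can elude a lion forever in a disk \cite{littlewood}, whereas one lion wins in every simple polygon when the players move in turns \cite{isler}. This paper is concerned with the second question.

The standard tool is the strategy devised by Sgall for Gale's lion and man problem in the quadrant \cite{sgall}: the lion picks a \emph{center} and stays between it and the man. This strategy was carried over to simple polygons in \cite{isler}, and to compact CAT(0) spaces in \cite{bc}. For steps of length $\eps$, the argument of \cite{bc} gives capture within $\lceil R^2/\eps^2\rceil$ moves, where $R$ is the radius of the smallest geodesic ball containing the polygon. Casini and Garulli \cite{cg17} improved Sgall's bound in the quadrant by recomputing the center during the game, and left open the benefits of this idea in polygonal environments. Further update rules appear in \cite{cg19}, and the simulations in \cite{ccg} show that optimizing the center considerably shortens the game in convex polygons. These works do not determine how much can be gained.

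In this paper, the optimal capture time $T_\eps(P)$ is determined to leading order for every simple polygon $P$. Here the lion chooses his initial position first, and the man second. It is shown that
\[
\lim_{\eps\to0}\eps^2\,T_\eps(P)=\tau(P),\qquad
\frac{2\,\mathrm{area}(P)}{2\pi+\varrho}\le\tau(P)\le\frac{\mathrm{area}(P)}{\pi},
\]
where $\tau(P)$ is the extinction time of a curvature flow and $\varrho$ is the sum of the excesses over $\pi$ of the reflex angles of $P$. The upper bound is attained if and only if $P$ is convex. Thus, in a convex room, optimal play costs the man an area $\pi\eps^2$ per move on average. The constant $\tau(P)$ is always smaller than $R^2$, and the ratio $R^2/\tau(P)$ is unbounded. Moreover, finitely many centers suffice to approach $\tau(P)$ within any tolerance.

The link between discrete games and motion by curvature is due to Kohn and Serfaty \cite{ks}. In their game, one player selects a line through a token, and the other decides in which direction the token moves along it. Their concentric strategy is a close relative of Sgall's, and their analysis motivates the definition of $\tau(P)$. It does not settle the present problem, for three reasons. The lion has to reach his positions at bounded speed, so he cannot select the line freely. In a non-convex polygon the evolving sets must be geodesically convex, which ties distant rooms together (Example~\ref{ex:rooms}). Finally, the uniqueness results used in \cite{ks,lr} require star-shapedness or a similar condition. Here the bounds of the two players are matched by comparing areas, a device familiar from planar curve shortening (see, e.g., \cite{lauer}). The flow is defined through De Giorgi's minimal barriers \cite{bn}; for related flows with obstacles, see \cite{acn}. Guarding a set by staying on a projection of the evader is also a classical idea \cite{bhadauria,bc}.

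Section~\ref{sec:form} describes the game and the flow, and Section~\ref{sec:fcls} recalls the fixed center strategy. The new strategies of the lion and of the man are presented in Sections~\ref{sec:lion} and~\ref{sec:man}. Section~\ref{sec:conv} proves that their performances match. Section~\ref{sec:concl} lists some open problems.

\section{Problem formulation}\label{sec:form}

The Euclidean norm is denoted by $\|\cdot\|$, the area of a set $K$ by $|K|$, and $\nu_\theta=(\cos\theta,\sin\theta)$. Disks are closed and Euclidean, and interiors are taken in the plane. Let $P$ be a closed simple polygon. Two points $x,y\in P$ are joined by a unique shortest path in $P$, the \emph{geodesic} $[x,y]$, whose length is $d(x,y)$. Geodesics are polygonal and can bend only at vertices of $P$. A subset of $P$ is \emph{g-convex} if it contains the geodesic between any two of its points, while \emph{convex} has its usual meaning. The intersection of a g-convex set with a convex subset of $P$ is convex.

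Let $\eps>0$. At round $k\ge1$, the man moves from $M_{k-1}$ to $M_k$, and then the lion moves from $L_{k-1}$ to $L_k$. Each move covers a distance $d$ of at most $\eps$, and the players always know both positions. Capture occurs when $L_k=M_k$. For $L\ne M$, let $T_\eps(L,M)$ be the smallest number of rounds within which the lion can guarantee capture from $L_0=L$, $M_0=M$. The quantity of interest is
\[
T_\eps(P)=\min_{L\in P}\ \sup_{M\ne L}\ T_\eps(L,M).
\]
The lion can walk to any point in $O(1/\eps)$ rounds, so the supremum over all initial pairs exceeds $T_\eps(P)$ by $O(1/\eps)$ at most. Letting $\eps\to0$ is equivalent to enlarging the polygon while keeping unit steps.

The space $(P,d)$ is CAT(0) \cite{bishop}. The following consequences will be used \cite[Chapters II.1, II.2]{bh}.
\begin{enumerate}
\item[(P1)] Geodesics depend continuously on their endpoints. If $\gamma$ is a geodesic parametrized by arc length and $c\in P$, then $d(\gamma(s),c)$ and $d(\gamma(s),c)^2-s^2$ are convex functions of $s$.
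\item[(P2)] If $C$ is nonempty, compact and g-convex, each $x\in P$ has a unique nearest point $\Pi_C(x)\in C$. The map $\Pi_C$ is $1$-Lipschitz, and it is constant on $[x,\Pi_C(x)]$.
\item[(P3)] For $x,y\neq p$, one has $\Pi_{[p,y]}(x)=p$ if and only if the angle at $p$ between $[p,x]$ and $[p,y]$ is at least $\pi/2$. In this case $d(x,y)^2\ge d(x,p)^2+d(p,y)^2$. If $p$ is not a vertex of $P$, the angle is the Euclidean one.
\end{enumerate}

An \emph{oval} is a compact convex set whose boundary is smooth and has positive curvature. Let the boundary of an oval $E$ move inwards with normal speed equal to half its curvature. By the theorem of Gage and Hamilton \cite{gh}, this gives a smooth family of ovals $E^t$, $0\le t<|E|/\pi$, with $|E^t|=|E|-\pi t$.

\begin{definition}\label{def:flow}
A \emph{barrier} is a non-increasing family $(B_t)_{t\ge0}$ of compact g-convex sets, possibly empty, such that $B_0=P$ and
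\[
E\subset B_s\quad\Longrightarrow\quad E^t\subset B_{s+t}
\]
for every oval $E$, every $s\ge0$ and every $0\le t<|E|/\pi$. The intersection of all barriers is a barrier. It is denoted by $(K_t)$ and called the \emph{flow} of $P$. Its \emph{extinction time} is
\[
\tau=\tau(P)=\sup\{t:\ |K_t|>0\}.
\]
\end{definition}

The constant family is a barrier, so the flow is well defined, and $\tau>0$ because $P$ contains a disk. One may picture the boundary of $K_t$ as a closed string which starts on the walls, shortens by curvature, and is held back by the reflex vertices.

\section{Fixed center lion strategy}\label{sec:fcls}

Fix $c\in P$ and let $R_c=\max_{x\in P}d(c,x)$. In Sgall's strategy, the lion starts at $c$ and ends each move on $[c,M_k]$. He can increase $d(c,L_k)^2$ by at least $\eps^2$ at each round before capture, and so he wins within $\lceil R_c^2/\eps^2\rceil$ rounds \cite{sgall,bc}. The man's classical orthogonal move shows that this estimate reflects the actual performance.

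\begin{proposition}\label{prop:fixed}
Let $P$ be convex and let $c$ be an interior point. If the lion starts at $c$ and ends each move on $[c,M_k]$, the man can survive $R_c^2/\eps^2-O(1/\eps)$ rounds.
\end{proposition}
\begin{proof}
Let $v$ be a vertex farthest from $c$. The man starts on $[c,v]$ at distance $\eps$ from $c$. He always takes a step of length $\eps$ orthogonal to $[c,M_k]$, towards the line $cv$ (to either side if he is on it). Such a step ends farther than $\eps$ from the lion. The man stays within $\eps$ of the ray from $c$ through $v$, and $\|M_k-c\|^2=(k+1)\eps^2$. By convexity, he remains in $P$ as long as $\|M_k-c\|\le R_c-O(\eps)$.
\end{proof}

In essence, a lion with a fixed center guards a growing ball. The next section allows him to guard more general sets.

\section{Novel lion strategy}\label{sec:lion}

The strategy relies on a sequence of territories, each slightly larger than the previous one in the following sense.

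\begin{definition}\label{def:chain}
Let $C'\subset C$ be nonempty, compact and g-convex. We write $C'\prec C$ if, for all $p\in C'$ and $q\in C$, the part of $[p,q]$ outside $C'$ has length at most $\eps$. A \emph{chain} of length $n$ is a sequence $C_n\prec\dots\prec C_1\prec C_0=P$. Its \emph{last set} is $C_n$.
\end{definition}

Clearly $C\prec C$. The part of $[p,q]$ outside $C'$ is a final arc, and final arcs are nested. Hence, for any family of pairs,
\begin{equation}\label{eq:inter}
C_i'\prec C_i\ \text{ for all }i,\quad \bigcap_i C_i'\ne\emptyset\qquad\Longrightarrow\qquad \bigcap_iC_i'\prec\bigcap_iC_i .
\end{equation}

\medskip
\emph{Expanding Territory Lion Strategy (ETLS)}

Let a chain of length $n$ be given.
\begin{itemize}
\item The lion starts at $L_0=\Pi_{C_n}(M_0)$. If $C_n$ is a single point, this does not depend on $M_0$.
\item At round $k$, he moves to $L_k=\Pi_{C_{n-k}}(M_k)$.
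\end{itemize}

\begin{proposition}\label{prop:etls}
The moves of the ETLS are feasible, and the man is captured within $n$ rounds.
\end{proposition}
\begin{proof}
Let $C'\prec C$, $L=\Pi_{C'}(M)$, $L'=\Pi_C(M')$ and $d(M,M')\le\eps$. The geodesic $\sigma=[L,L']$ lies in $C$. If it meets $C'$ only at $L$, its length is at most $\eps$ by Definition~\ref{def:chain}. Otherwise, an initial arc of $\sigma$ lies in $C'$. Then $L$ is a local minimizer of the convex function $d(M,\cdot)$ on $\sigma$, so that $\Pi_\sigma(M)=L$. Since $\sigma\subset C$, one also has $\Pi_\sigma(M')=L'$, and (P2) gives $d(L,L')\le\eps$. Finally, $L_n=\Pi_P(M_n)=M_n$.
\end{proof}

Chains will be built by using Sgall's circles locally, each with its own center.

\begin{definition}\label{def:cut}
Let $D$ be a disk. A \emph{center function} on $D$ is either $f=d(\cdot,c)^2$ with $c\in P$, or, provided that $D\subset P$, $f=\|\cdot-c\|^2$ with $c\in\rr^2$. Let $C$ be compact and g-convex, and let $a>b$ be such that
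\[
f\le a\ \text{ on }C\cap D,\qquad f\le b\ \text{ on }C\cap\partial D .
\]
Replacing $C$ by $C\setminus\{x\in C\cap D: f(x)>b\}$ is called a \emph{cut} of \emph{duration} $a-b$.
\end{definition}

\begin{definition}\label{def:plan}
A \emph{plan} produces a nonempty set by finitely many applications of the following rules.
\begin{enumerate}
\item The set $P$ is produced with duration $0$.
\item A set already produced may be cut. The duration of the cut is added to that of the set.
\item Two sets already produced may be intersected. The duration is the larger of the two.
\end{enumerate}
\end{definition}

A plan does not depend on $\eps$. The fixed center strategy corresponds to a single cut, with $D$ containing $P$ in its interior, $f=d(\cdot,c)^2$, $a=R_c^2$ and $b=0$. It produces the set $\{c\}$ with duration $R_c^2$.

\begin{proposition}\label{prop:plan}
Let $C$ be produced by a plan of duration $t$ with $J$ cuts. For every $\eps>0$, $C$ is the last set of a chain of length at most $t/\eps^2+J$.
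\end{proposition}
\begin{proof}
Consider a cut of a compact g-convex set $C$, with nonempty result. For $b\le r\le a$, let $C^r=C\setminus\{x\in C\cap D:f(x)>r\}$. The removed set lies in the interior of $D$, so it is relatively open and $C^r$ is compact. For both kinds of center function, $f(\gamma(s))-s^2$ is convex along any geodesic $\gamma$ contained in $D$ and parametrized by arc length.

Suppose that a geodesic with endpoints in $C^r$ leaves $C^r$. A maximal arc outside $C^r$ lies in $D$, and $f\le r$ at its ends. By convexity $f\le r$ on the whole arc, a contradiction. Thus $C^r$ is g-convex.

Now let $r\le r'\le\min\{a,r+\eps^2\}$. Take a geodesic from $C^r$ to a point of $C^{r'}\setminus C^r$, and let $\gamma(s)$, $0<s\le\ell$, be its part outside $C^r$. This arc lies in $D$, with $f(\gamma(0))=r$ and $f(\gamma(s))>r$ for $s>0$. The convex function $f(\gamma(s))-s^2$ therefore has a non-negative derivative at $0$, whence $r+\ell^2\le f(\gamma(\ell))\le r'$. This proves that $C^r\prec C^{r'}$.

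Consequently, a cut of duration $\delta$ extends a chain by $\lceil\delta/\eps^2\rceil$ terms. For an intersection, make the two chains equally long by repeating a last set, and apply \eqref{eq:inter}. The claim follows by induction on the plan.
\end{proof}

\section{Man strategy}\label{sec:man}

In a position $(L,M)$ with $L\ne M$, a point $q\in P$ is called \emph{free} if $\Pi_{[M,L]}(q)=M$. By (P3), this is equivalent to $\Pi_{[M,q]}(L)=M$. The point $M$ is always free. Let $A(L,M)$ be the set of points which are not free.

\begin{lemma}\label{lem:A}
The set $A(L,M)$ is g-convex.
\end{lemma}
\begin{proof}
Let $\varphi(x)=d(M,\Pi_{[M,L]}(x))$. Suppose that $q\in[q_1,q_2]$, with $\varphi(q)=0$ and $\varphi(q_1),\varphi(q_2)>0$. Choose a point $m$ inside the first straight piece of $[M,L]$, such that $s=d(M,m)$ is smaller than $\varphi(q_1)$ and $\varphi(q_2)$, and such that the line $\ell$ orthogonal to that piece at $m$ contains no vertex of $P$.

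Let $\varphi(x)=s$ and $x\ne m$. By (P3), the geodesic $[m,x]$ leaves $m$ along $\ell$, and it cannot bend afterwards. By (P2), $\varphi=s$ on all of $[m,x]$. Hence the set $\{\varphi=s\}$ is a straight segment in $P$. By continuity, it meets both $[q_1,q]$ and $[q,q_2]$. Being g-convex, it contains $q$, a contradiction.
\end{proof}

Set $S_0=P$. Say that a position $(L,M)$ is \emph{$n$-bad} if all the free points of $S_n$ are at distance less than $\eps$ from $M$, and define
\[
S_{n+1}=S_n\cap\bigcap_{(L,M)\ n\text{-bad}}A(L,M).
\]
These sets depend on $\eps$, and they are g-convex by Lemma~\ref{lem:A}. The construction resembles the removal of small slices that defines the dentability index of a Banach space \cite{lancien}.

\medskip
\emph{Free Point Man Strategy}

Suppose that some point of $S_n$, $n\ge1$, is free. Then the position is not $(n-1)$-bad, and the man proceeds as follows.
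\begin{itemize}
\item He selects a free point $q\in S_{n-1}$ with $d(M,q)\ge\eps$.
\item He moves along $[M,q]$ by a distance $\eps$, and replaces $n$ by $n-1$.
\end{itemize}

\begin{proposition}\label{prop:man}
If $M\in S_n$, then $T_\eps(L,M)>n$ for all $L\ne M$. In particular, $S_n\subset C_n$ for every chain of length $n$.
\end{proposition}
\begin{proof}
Initially $M$ is a free point of $S_n$. Consider one round, from $(L,M)$ to $(L',M')$. Since $\Pi_{[M,q]}(L)=M$, property (P3) gives $d(L,M')>\eps$, so $L'\neq M'$. By (P2), $\Pi_{[M,q]}(L')$ lies in $[M,M']$. The convexity of $d(L',\cdot)$ then yields $\Pi_{[M',q]}(L')=M'$. Thus $q\in S_{n-1}$ is free in the new position, and the strategy can be applied $n$ times.

If $M\in S_n\setminus C_n$, the choice $L=\Pi_{C_n}(M)$ contradicts Proposition~\ref{prop:etls}.
\end{proof}

The next two results show that the sets $S_n$ shrink no faster than the flow.

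\begin{lemma}\label{lem:oval}
Let $E$ be an oval in the interior of $P$, and let $0<t<|E|/\pi$ and $\eta>0$. The following holds for all small $\eps$. If $s\ge0$, $s'=s+(1+\eta)\eps^2\le t$ and $E^s\subset S_n$, then $E^{s'}\subset S_{n+1}$.
\end{lemma}
\begin{proof}
Fix $t_1\in(t,|E|/\pi)$, and define $u=r$ on $\partial E^r$ for $0\le r\le t_1$. The function $u$ is smooth on a compact annulus. Its level curves have curvature $2/\|\nabla u\|$, so its second derivative in the direction tangent to a level curve equals $-2$.

Consider a chord of $E^s$ of positive length $\ell<2\eps$. For small $\eps$ it lies in the annulus. Since $u=s$ at both ends, the chord is tangent to a level curve at some point. By the uniform continuity of the Hessian, $u''\ge-2(1+\eta)$ along the whole chord. Therefore $u\le s+(1+\eta)\ell^2/4<s'$ on it. It follows that every chord of $E^s$ through a point of $E^{s'}$ has length at least $2\eps$.

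Suppose that $q\in E^{s'}\setminus S_{n+1}$. Then $q$ is free in some $n$-bad position $(L,M)$, and so $d(M,q)<\eps$. For small $\eps$, the disk of radius $3\eps$ about $M$ lies in the interior of $P$, and its free points form a closed half-disk. Take a segment of length $2\eps$ in $E^s$ which contains $q$ and is parallel to the diameter bounding this half-disk. All its points are free and belong to $S_n$, and one of its ends is at distance at least $\eps$ from $M$. Hence the position is not $n$-bad, a contradiction.
\end{proof}

\begin{proposition}\label{prop:flow}
Let $t>0$.
\begin{enumerate}
\item[i)] Each interior point of $K_t$ belongs to $S_{\lfloor t/\eps^2\rfloor}$ for all small $\eps$.
\item[ii)] If $C$ is produced by a plan of duration less than $t$, then $K_t\subset C$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $B_t$ be the set of points whose distance from $S_{\lfloor t/\eps^2\rfloor}$ tends to $0$ as $\eps\to0$. These sets are compact and non-increasing, $B_0=P$, and they are g-convex by (P1).

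Let $E\subset B_s$ be an oval, and let $F$ be a compact subset of its interior. Then $F$ lies in the interior of the convex hull of finitely many interior points of $E$. These points are limits of points of the convex sets $E\cap S_{\lfloor s/\eps^2\rfloor}$. Hence
\begin{equation}\label{eq:inside}
F\subset S_{\lfloor s/\eps^2\rfloor}\quad\text{for all small }\eps .
\end{equation}
Put the origin in the interior of $E$ and take $F=\lambda E$ with $\lambda<1$, so that $F^r=\lambda E^{r/\lambda^2}$. Let $0<t<|E|/\pi$. For $\lambda$ close to $1$ and $\eta$ small, one has $(1+2\eta)t<|F|/\pi$. Starting from \eqref{eq:inside}, at most $t/\eps^2+1$ applications of Lemma~\ref{lem:oval} give
\[
F^{(1+2\eta)t}\subset S_{\lfloor (s+t)/\eps^2\rfloor}\quad\text{for all small }\eps.
\]
Letting $\lambda\to1$ and $\eta\to0$, one obtains $E^t\subset B_{s+t}$. Thus $(B_t)$ is a barrier, and $K_t\subset B_t$.

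Item i) now follows from \eqref{eq:inside}. In item ii), for small $\eps$ the set $C$ is the last set of a chain of length at most $\lfloor t/\eps^2\rfloor$. Proposition~\ref{prop:man} gives $S_{\lfloor t/\eps^2\rfloor}\subset C$, and hence $B_t\subset C$.
\end{proof}

\section{Convergence analysis}\label{sec:conv}

It remains to show that some plan is almost as fast as the flow. By Proposition~\ref{prop:flow}, $\tau\le R_c^2<\infty$. The sets $K_t$ are nested, compact and nonempty for $t<\tau$, so one can fix a point
\[
o\in\bigcap_{t<\tau}K_t .
\]
For $t>0$, let $K_t^+$ be the intersection of all the sets which contain $o$ and are produced by plans of duration less than $t$. The family $(K_t^+)$ is non-increasing, and its members are compact and g-convex. By Proposition~\ref{prop:flow},
\begin{equation}\label{eq:incl}
K_t\subset K_t^+ .
\end{equation}
Plans are closed under finite intersections. Hence, by compactness, every open neighborhood of $K_t^+$ contains one of the sets in its definition.

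We shall prove that $K_t^+$ loses area at least as fast as $K_t$. Both rates are controlled by the following quantity.

\begin{definition}\label{def:tip}
Let $K$ be a compact g-convex set with more than one point. A point $p\in K$ is a \emph{tip} in direction $\theta$ if there is a disk $D$ centered at $p$ such that $K\cap D$ is convex and $p$ is the unique maximizer of $\nu_\theta\cdot x$ on $K\cap D$. Let $n(K,\theta)$ be the number of such tips, and let
\[
\Theta(K)=\int_0^{2\pi}n(K,\theta)\,d\theta .
\]
If $K$ has at most one point, set $\Theta(K)=0$.
\end{definition}

Fix a triangulation of $P$, with closed triangles $\Delta$. Each set $K\cap\Delta$ is convex. A tip lying in $\Delta$ is the unique support point of $K\cap\Delta$ in its direction. Conversely, a unique support point in the interior of $\Delta$ is a tip. A tip on an edge $e$ of the triangulation is an endpoint of the segment $K\cap e$. There are finitely many such endpoints, and each is a tip for an arc of directions, possibly empty. In particular, $n(K,\cdot)$ is bounded and measurable.

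\begin{lemma}\label{lem:tree}
Let $K\subset K'$ be compact and g-convex. Then $\Theta(K)\le\Theta(K')$. If $K$ has more than one point, then for almost every $\theta$ at least two distinct points are tips of $K$ in direction $\theta$ or $\theta+\pi$. In particular, $\Theta(K)\ge2\pi$.
\end{lemma}
\begin{proof}
Assume that $K$ has more than one point. Discard the countably many $\theta$ for which $\nu_\theta$ is orthogonal to a segment joining two vertices of $P$, or to a nondegenerate segment in the boundary of some $K\cap\Delta$ or $K'\cap\Delta$. Regard $z=\nu_\theta\cdot x$ as height, and call \emph{fibers} the connected components of the level sets of $z$ in $P$.

The fibers through the vertices divide $P$ into finitely many trapezoids, some of which may be triangles. Collapsing each fiber to a point gives a continuous map $\chi$ from $P$ onto a finite graph, with one edge for each trapezoid. This graph is a tree, because a fiber crossing the interior of a trapezoid separates $P$. Hence $\chi(K)$ is a compact subtree. It is not a point, by the choice of $\theta$. Notice also that $K$ meets each fiber in a connected set. We claim that $\chi$ is a bijection from the tips of $K$ in directions $\theta$ and $\theta+\pi$ to the leaves of $\chi(K)$.

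Let $p$ be such a tip, with disk $D$ and fiber $I$. By connectedness $K\cap I=\{p\}$, so distinct tips have distinct images. By compactness, $\chi(K)$ coincides with $\chi(K\cap D)$ near $\chi(p)$. The convex set $K\cap D$ has connected level sets, and therefore $\chi(K\cap D)$ is an arc ending at $\chi(p)$. Thus $\chi(p)$ is a leaf.

Conversely, let $I$ be the fiber of a leaf. The points of $K\setminus I$ close to $I$ lie in a single closed trapezoid $Z$ and on one side of $I$, say below. Each point of $K\cap I$ then maximizes $z$ locally on $K$, and hence globally on any $K\cap\Delta$ containing it. By the choice of $\theta$, the segment $K\cap I$ is a single point $p$. Since $K$ is connected, $p\in Z$. For a small disk $D$ centered at $p$, the set $K\cap D=K\cap Z\cap D$ is convex, so $p$ is a tip. This proves the claim.

The same holds for $K'$. A nontrivial tree has at least two leaves, and a subtree has no more leaves than a tree containing it. No point is a tip in two opposite directions, so integrating over $\theta\in[0,\pi)$ concludes the proof.
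\end{proof}

The first estimate bounds the area lost by the flow.

\begin{lemma}\label{lem:slow}
The function $t\mapsto|K_t|$ is Lipschitz on $[0,\infty)$, and
\[
|P|-|K_t|\le\frac12\int_0^t\Theta(K_s)\,ds .
\]
\end{lemma}
\begin{proof}
Fix a triangle $\Delta$ and let $Q_t=K_t\cap\Delta$. Only the times with $|Q_t|>0$ need to be considered. For an oval $E\subset Q_t$ and $\delta<|E|/\pi$, one has $E^\delta\subset Q_{t+\delta}$. Since $|Q_t\setminus E|$ can be made arbitrarily small, $|Q_t|-|Q_{t+\delta}|\le\pi\delta$. This gives the Lipschitz property.

Let $\psi:\Delta\to[0,1]$ be continuous. For a compact convex set $Q\subset\Delta$, let
\[
\mu_Q(\psi)=\int_0^{2\pi}\psi(x_Q(\theta))\,d\theta,
\]
where $x_Q(\theta)$ is the support point of $Q$ in direction $\theta$, which is unique for almost all $\theta$. On the boundary of an oval, curvature times arc length is $d\theta$. Choosing $E$ with $|Q_t\setminus E|\le\delta^2$, one therefore gets, for small $\delta$,
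\[
\int_{Q_t\setminus Q_{t+\delta}}\psi\ \le\ \delta^2+\frac12\int_0^\delta\mu_{E^s}(\psi)\,ds .
\]
For $s\le\delta$, the convex set $E^s\subset Q_t$ satisfies $|Q_t\setminus E^s|\le\delta^2+\pi\delta$. As $\delta\to0$, these sets tend to $Q_t$ in the Hausdorff metric, and their support points converge for almost every $\theta$. By dominated convergence,
\begin{equation}\label{eq:local}
\limsup_{\delta\downarrow0}\frac1\delta\int_{Q_t\setminus Q_{t+\delta}}\psi\ \le\ \frac12\,\mu_{Q_t}(\psi).
\end{equation}

Now let $\psi:P\to[0,1]$ be continuous and vanish on the edges of the triangulation. The sum of $\mu_{Q_t}(\psi)$ over the triangles is at most $\Theta(K_t)$. Hence the Lipschitz function $t\mapsto\int_{K_t}\psi$ has derivative at least $-\Theta(K_t)/2$ almost everywhere. The function $\Theta(K_t)$ is monotone by Lemma~\ref{lem:tree}. Integrate in time, and let $\psi$ increase to $1$ off the edges.
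\end{proof}

The opposite estimate for $K_t^+$ comes from the freedom to add one more center to a plan. Call a point $p\in K_t^+$ \emph{removable} at time $t$ if $p\ne o$ or $t<\tau$.

\begin{lemma}\label{lem:cut}
Let $p$ be removable at time $t$, and let $K_t^+\ne\{p\}$. Let $D$ be a disk centered at $p$, with a center function $f$ such that $f<f(p)$ on $(K_t^+\cap D)\setminus\{p\}$. Then, for all small $\delta>0$,
\[
f\le f(p)-\delta\quad\text{on }K^+_{t+\delta}\cap D .
\]
\end{lemma}
\begin{proof}
By compactness, the conclusion holds outside any fixed neighborhood of $p$ once $\delta$ is small. We may therefore shrink $D$ so that it misses a point $w\in K_t^+$, taking $w=o$ if $p\ne o$. Let $\delta$ be so small that $f<f(p)-\delta$ on $K_t^+\cap\partial D$ and, if $p=o$, that $t+\delta<\tau$.

Given $\eta>0$, there is a set $C\supset K_t^+$, produced by a plan of duration less than $t$, such that $f<f(p)-\delta$ on $C\cap\partial D$ and $f<f(p)+\eta$ on $C\cap D$. Cut $C$ with $a=f(p)+\eta$ and $b=a-\delta$. The result $C'$ contains $w$, so it is produced by a plan of duration less than $t+\delta$. It also contains $o$. Indeed, either $w=o$, or $t+\delta<\tau$ and $o\in K_{t+\delta}\subset C'$ by Proposition~\ref{prop:flow}. Hence $K^+_{t+\delta}\subset C'$, and $f\le f(p)+\eta-\delta$ on $K^+_{t+\delta}\cap D$. Let $\eta\to0$.
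\end{proof}

\begin{lemma}\label{lem:fast}
For almost every $t\in(0,\tau)$,
\[
-\frac{d}{dt}|K_t^+|\ge\frac12\,\Theta(K_t^+).
\]
For almost every $t>\tau$ such that $K_t^+\ne\{o\}$, one has $-\frac{d}{dt}|K_t^+|\ge\pi/2$.
\end{lemma}
\begin{proof}
Fix a triangle $\Delta$. Let $Q_t=K_t^+\cap\Delta$ and $h_t(\theta)=\max_{x\in Q_t}\nu_\theta\cdot x$. The functions $|Q_t|$ and $\int h_t\,d\theta$ are monotone in $t$. After discarding a null set of times, we may assume that whenever $Q_t\neq\emptyset$, the set $Q_{t+\delta}$ is nonempty for small $\delta$ and both functions are differentiable at $t$. Fix such a time, with $K_t^+\neq\{o\}$, and define
\[
v(\theta)=\liminf_{\delta\downarrow0}\frac{h_t(\theta)-h_{t+\delta}(\theta)}{\delta}\ \ge0 .
\]
By Fatou's lemma, $v(\theta)<\infty$ for almost every $\theta$.

We use the following facts on planar convex sets \cite{schneider}. The function $h_t$ has a second order Taylor expansion at almost every $\theta$. The distribution $\sigma_t=h_t+h_t''$ is a non-negative measure, and the density $\rho$ of its absolutely continuous part equals the pointwise value of $h_t+h_t''$ almost everywhere. Moreover, $|Q_t|=\frac12\int h_t\,d\sigma_t$, and Minkowski's inequality reads $\frac12\int h_{t+\delta}\,d\sigma_t\ge\sqrt{|Q_t|\,|Q_{t+\delta}|}$. Consequently,
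\[
\frac12\int(h_t-h_{t+\delta})\,d\sigma_t\le\sqrt{|Q_t|}\left(\sqrt{|Q_t|}-\sqrt{|Q_{t+\delta}|}\right).
\]
Dividing by $\delta$ and using Fatou's lemma again, one obtains
\begin{equation}\label{eq:mink}
-\frac{d}{dt}|Q_t|\ge\int_0^{2\pi}v(\theta)\rho(\theta)\,d\theta .
\end{equation}

\emph{Tips in the interior of $\Delta$.} Let $p$ be a removable tip in direction $\theta$, lying in the interior of $\Delta$. Assume that $v(\theta)<\infty$ and that $h_t$ has a second order expansion at $\theta$. Take coordinates $(x_1,x_2)$ with $p=0$ and $\nu_\theta=(0,1)$, and let $\rho(\theta)<r'<r$. The expansion shows that $\xi x_1+x_2\le r'\xi^2/2$ on $Q_t$ for all small $|\xi|$. Choosing $\xi=x_1/r'$ gives $x_1^2\le-2r'x_2$ on $Q_t$ near $p$. With $c=(0,-r)$, it follows that
\[
\|x-c\|^2\le r^2+x_2\,(2r-2r'+x_2)<r^2
\]
for all $x\in Q_t\setminus\{p\}$ close to $p$.

Apply Lemma~\ref{lem:cut} with $f=\|\cdot-c\|^2$ and a small disk $D\subset\Delta$. On $Q_{t+\delta}\cap D$ one gets $x_2\le\sqrt{r^2-\delta}-r\le-\delta/(2r)$. On $Q_t\setminus D$, the coordinate $x_2$ is bounded above by a negative constant. Hence $v(\theta)\ge1/(2r)$ for every $r>\rho(\theta)$. Since $v(\theta)$ is finite, this implies that $\rho(\theta)>0$ and
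\begin{equation}\label{eq:half}
v(\theta)\rho(\theta)\ge\frac12 .
\end{equation}

\emph{Tips on the boundary of $\Delta$.} We show that these occur, among removable tips, only for a null set of directions. Otherwise, a single removable point $p\in\partial\Delta$ is a tip for a nondegenerate arc of directions. The tangent cone $\Sigma$ of $K_t^+$ at $p$ is then a sector with apex $p$ and opening $\beta<\pi$. Near $p$, the polygon is a closed cone with apex $p$, so $\Sigma\cap D\subset P$ for a small disk $D$ centered at $p$.

Choose $c\in\Sigma\cap D$ on the bisector of $\Sigma$, at an arbitrarily small distance $r>0$ from $p$. For $x\in K_t^+\cap D$ with $0<\|x-p\|\le r\cos(\beta/2)$, one has $d(x,c)=\|x-c\|<r$. Lemma~\ref{lem:cut}, with $f=d(\cdot,c)^2$ and a smaller disk, shows that for small $\delta$
\[
\|x-p\|\ge r-\sqrt{r^2-\delta}\ge\frac{\delta}{2r}\qquad\text{for all }x\in K^+_{t+\delta}.
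\]
If $\theta$ is interior to the arc, there is $\kappa>0$, independent of $r$, such that $\nu_\theta\cdot(p-x)\ge\kappa\|x-p\|$ on $Q_t$. Thus $v(\theta)\ge\kappa/(2r)$ for all small $r$. Hence $v=\infty$ on an interval, which is impossible.

Summing \eqref{eq:mink} over the triangles and using \eqref{eq:half}, we conclude that $-\frac{d}{dt}|K_t^+|$ is at least half the integral over $\theta\in[0,2\pi)$ of the number of removable tips. For $t<\tau$ all tips are removable. For $t>\tau$, Lemma~\ref{lem:tree} provides a tip other than $o$ for almost every pair of opposite directions, so the integral is at least $\pi$.
\end{proof}

The main result can now be proved.

\begin{theorem}\label{th:main}
Let $P$ be a simple polygon. For every $\eta>0$, there is a plan of duration less than $\tau(P)+\eta$ which produces $\{o\}$. If $J$ is its number of cuts, then for every $\eps>0$ the corresponding ETLS starts at $o$ and captures the man within
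\[
\frac{\tau(P)+\eta}{\eps^2}+J
\]
rounds. No lion strategy achieves a smaller leading constant, that is,
\begin{equation}\label{eq:limit}
\lim_{\eps\to0}\eps^2\,T_\eps(P)=\tau(P).
\end{equation}
Moreover,
\begin{equation}\label{eq:area}
|P|=\frac12\int_0^{\tau(P)}\Theta(K_t)\,dt .
\end{equation}
\end{theorem}
\begin{proof}
Let $0<t<\tau$. The decrease of a non-increasing function is at least the integral of minus its derivative. Therefore Lemma~\ref{lem:slow}, Lemma~\ref{lem:tree}, Lemma~\ref{lem:fast} and the inclusion \eqref{eq:incl} give
\[
|P|-|K_t|\le\frac12\int_0^t\Theta(K_s)\,ds\le\frac12\int_0^t\Theta(K_s^+)\,ds\le|P|-|K_t^+|\le|P|-|K_t| .
\]
All these inequalities are thus equalities. The function $|K_t|$ is continuous and vanishes for $t>\tau$. Letting $t\uparrow\tau$ yields \eqref{eq:area} and $|K_\tau^+|=0$.

The area of $K_t^+$ is then zero for all $t\ge\tau$. By the second part of Lemma~\ref{lem:fast}, $K_t^+=\{o\}$ for almost every $t>\tau$, and hence for every $t>\tau$. It follows that some plan of duration less than $\tau+\eta/2$ produces a set which contains $o$ and on which $d(\cdot,o)^2\le\eta/2$. One more cut, with center $o$, levels $a=\eta/2$ and $b=0$, and a disk containing $P$ in its interior, reduces this set to $\{o\}$. The bound on the number of rounds follows from Propositions~\ref{prop:etls} and~\ref{prop:plan}. In particular, $\limsup\eps^2T_\eps(P)\le\tau$.

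Conversely, let $0<t<\tau$. Some convex set $K_t\cap\Delta$ has positive area, so $K_t$ has interior points. By Proposition~\ref{prop:flow}, the set $S_{\lfloor t/\eps^2\rfloor}$ contains two distinct points for all small $\eps$. Wherever the lion starts, the man can start at one of them, and Proposition~\ref{prop:man} gives $T_\eps(P)>\lfloor t/\eps^2\rfloor$. This proves \eqref{eq:limit}.
\end{proof}

The plan in Theorem~\ref{th:main} is obtained by compactness. For a given $\eps$, a chain which is at least as good can be described directly: let $C_0=P$, and let $C_{k+1}$ be the intersection of all sets $C\ni o$ with $C\prec C_k$. By \eqref{eq:inter} and induction, this is a chain whose $k$-th set is contained in the $k$-th set of every chain with last set $\{o\}$.

The game determines not only the extinction time, but also the time at which the flow leaves almost every point.

\begin{corollary}
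For almost every $M\in P$,
\[
\lim_{\eps\to0}\eps^2\min_{L\ne M}T_\eps(L,M)=\sup\{t:\ M\in K_t\}.
\]
\end{corollary}
\begin{proof}
The proof of Theorem~\ref{th:main} shows that $|K_t^+|=|K_t|$ for all $t>0$, and the boundary of $K_t$ is a null set. Hence almost every $M$ has the following property: for each rational $t>0$, either $M$ is an interior point of $K_t$, or $M\notin K_t^+$. In the first case, the man survives $\lfloor t/\eps^2\rfloor$ rounds for small $\eps$, by Propositions~\ref{prop:man} and~\ref{prop:flow}. In the second case, a plan of duration less than $t$ produces a set $C\not\ni M$. A lion starting at $\Pi_C(M)$ then wins within $t/\eps^2+O(1)$ rounds.
\end{proof}

Identity \eqref{eq:area} leads to bounds which can be read off the polygon.

\begin{theorem}\label{th:area}
Let $P$ be a simple polygon, and let $\varrho=\sum(\alpha-\pi)$, where $\alpha$ ranges over the interior angles of $P$ larger than $\pi$. Then
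\[
\frac{2|P|}{2\pi+\varrho}\le\tau(P)\le\frac{|P|}{\pi}.
\]
Moreover, $\tau(P)=|P|/\pi$ if and only if $P$ is convex.
\end{theorem}
\begin{proof}
The tips of $P$ are its convex vertices, and their exterior angles add up to $2\pi+\varrho$. By Lemma~\ref{lem:tree},
\[
2\pi\le\Theta(K_t)\le\Theta(P)=2\pi+\varrho\qquad\text{for }t<\tau .
\]
The bounds follow from \eqref{eq:area}, and they coincide if $P$ is convex.

Now let $\varrho>0$. Take disjoint disks $D_v$ centered at the convex vertices $v$, so small that each $P\cap D_v$ is a convex sector. Since $|K_t|\to|P|$ as $t\to0$, the convex sets $K_t\cap D_v$ tend to $P\cap D_v$. Let $\nu_\theta$ be interior to the normal cone of the sector at $v$. For small $t$, the support points of $K_t\cap D_v$ in direction $\theta$ lie in the interior of $D_v$, and a unique such point is a tip of $K_t$. Fatou's lemma, along any sequence $t\to0$, gives $\liminf\Theta(K_t)\ge2\pi+\varrho$. Thus $\Theta(K_t)>2\pi$ on an initial interval of times, and \eqref{eq:area} yields $\tau<|P|/\pi$.
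\end{proof}

The polygon is contained in a disk of radius $R_c$, so $\tau(P)\le|P|/\pi<R_c^2$ for every center $c$. In an $a\times b$ rectangle, the optimal constant is $ab/\pi$, whereas by Proposition~\ref{prop:fixed} a fixed interior center cannot do better than $(a^2+b^2)/4$. The gain is a factor $\pi/2$ in a square, and it grows without bound with the aspect ratio. In any L-shaped room, $\varrho=\pi/2$ and hence $0.8\,|P|/\pi\le\tau(P)<|P|/\pi$.

Finally, the following example shows that the rooms of a non-convex polygon cannot be treated separately.

\begin{example}\label{ex:rooms}
Let the simple polygon $P_w$ consist of two unit squares joined by a corridor of any length and shape. Suppose that the corridor meets each square only in a door lying within distance $w$ of one corner, and that a Euclidean symmetry of $P_w$ exchanges the squares. Each square alone has $\tau=1/\pi$. Nevertheless,
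\[
\liminf_{w\to0}\tau(P_w)\ge\frac{4}{3\pi}.
\]

Indeed, $K_t$ is symmetric and connected, so it meets both doors as long as it meets a square. Take one square to be $[0,1]^2$, with the door near the origin, and fix $\eta\in(0,\pi/4)$. For $\theta\in[\pi+\eta,\,3\pi/2-\eta]$, every support point $x$ of $K_t\cap[0,1]^2$ satisfies $\|x\|\sin\eta\le-\nu_\theta\cdot x\le w$. The proof of \eqref{eq:local} applies with $\Delta$ replaced by the square. Use it with a function $\psi$ equal to $0$ within distance $w/\sin\eta$ of the origin, and to $1$ beyond twice this distance. The integral of $\psi$ over $K_t\cap[0,1]^2$ then decreases at a rate of at most $3\pi/4+\eta$, from the initial value $1-O(w^2/\sin^2\eta)$. The claim follows by letting $w\to0$ and then $\eta\to0$.
\end{example}

\section{Conclusions}\label{sec:concl}

The optimal capture time of the discrete-time lion and man game has been determined, to leading order, in every simple polygon. The idea of changing the center, proposed in \cite{cg17}, is enough to reach this optimum: with finitely many centers the lion comes arbitrarily close to it. In convex polygons, the leading term depends only on the area.

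The analysis is asymptotic. It provides neither a rate of convergence in \eqref{eq:limit} nor a bound on the number of centers needed for a given tolerance, and it does not yield an exactly optimal strategy for a fixed step length. The asymptotic value of $T_\eps(L,M)$ for a prescribed pair of distant initial positions is also not addressed. Another natural question is whether the present strategy can speed up the algorithms for pursuers with limited visibility, such as those in \cite{isler}, in which Sgall's strategy is used as a subroutine.

\end{document}
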